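# ON THE LIMITS OF THE LOCATION THEOREM FOR CELIS–DENNIS–TAPIA SUBPROBLEMS WITH SEVERAL ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dual function of the Celis–Dennis–Tapia (CDT) subproblem has a single maximizer, a theorem of Chen and Yuan confines the search for a global solution to that point and at most three nearby connected branches of the set where the Hessian of the Lagrangian has one negative eigenvalue. We study how much of this remains true for a strictly feasible problem with a trust region and $k$ ellipsoidal constraints. If the duality gap is positive, every global solution has a multiplier in a branch of the set where the Hessian has between $1$ and $k$ negative eigenvalues, and the closure of this branch contains a dual maximizer. For every $k\ge2$, the number $k$ cannot be lowered, even if the Hessian at the solution has only one negative eigenvalue. For $k=2$, the matrices and the dual maximizer can leave arbitrarily many of the Chen–Yuan branches as candidates. For $k=3$, arbitrarily many of these branches can lie between the dual maximizer and the multiplier. We also prove a quantitative location theorem with an optimal constant.

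**Key words.** trust region subproblem, Lagrangian multipliers, duality gap, continuous selections

**AMS subject classifications.** 90C20, 90C26, 65K10

## 1. Introduction.

We consider the position of the Lagrangian multipliers of the problem

$$\min_{d\in\mathcal R^n}\ \Phi(d)=\tfrac12d^TBd+g^Td \tag{1.1}$$

subject to

$$c_0(d)=\tfrac12(\|d\|^2-\Delta^2)\le0, \tag{1.2}$$

$$c_i(d)=\tfrac12(\|A_i^Td+b_i\|^2-\xi_i^2)\le0,\qquad i=1,\dots,k. \tag{1.3}$$

Here $B$ is symmetric, $k\ge1$, and $\|\cdot\|$ is the Euclidean norm. We always assume that some point satisfies all the constraints strictly. The case $k=1$ is the CDT subproblem [7].

Let $\Omega_j$ be the set of nonnegative dual vectors at which the Hessian of the Lagrangian has exactly $j$ negative eigenvalues. The set $S\subset\Omega_0$ of maximizers of the dual function is found by convex optimization. If the duality gap is positive, the multipliers of the global solutions lie outside $\Omega_0$, and one would like $S$ to indicate where.

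For $k=1$, Yuan [17] proved that a multiplier can be found in $\Omega_0\cup\Omega_1$. Chen and Yuan [8, section 6] proved a location theorem: if $S$ is a singleton, some global solution has a multiplier in a "related region" around $S$, which involves at most three connected branches of $\Omega_1$. They concluded that the difficulty of the problem does not depend on how complicated the dual plane is. Later, Ai and Zhang [2] characterized a positive gap, Bomze and Overton [6] gave optimality conditions based on copositivity, and Consolini and Locatelli [9] strengthened the dual bound.

For general $k$, Bienstock [4] gave a polynomial-time approximation algorithm when $k$ is fixed. Beck [3] and Wang and Kılınç-Karzan [16] showed that the gap vanishes when a repeated block structure makes all eigenvalues sufficiently multiple. We know of no location theorem for $k\ge2$.

We prove such a theorem and construct examples that limit its improvement.

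- If the gap is positive, every global solution has a multiplier in a branch of $\Omega_1\cup\dots\cup\Omega_k$ whose closure meets $S$ (Theorem 4.2).
- For each $k\ge2$, this fails for $\Omega_1\cup\dots\cup\Omega_{k-1}$, even when the multiplier is unique and lies in $\Omega_1$ (Theorem 5.2). A search that leaves $\Omega_0$ at $S$ and stays outside it may thus have to meet $k$ negative eigenvalues on its way to a point with one.
- For $k=3$, arbitrarily many branches of $\Omega_1$ can lie between $S$ and the multiplier (Theorem 5.3). Already for $k=2$, no rule based on the matrices and $S$ can reduce the candidate branches of $\Omega_1$ to a bounded number (Theorem 5.4).

The first statement follows from a quantitative result, Theorem 4.1, which also uses eigenvalues that are close without being equal. Its constant is optimal for every $k$ (Example 5.5).

The proof in [8] shifts the dual quadrant and depends on the linear order of the branches in the plane. We use instead a continuous selection followed by a fixed point argument, a scheme familiar from topological minimax theorems. The underlying view, that the inertia of a family of matrices governs the topology of the corresponding quadratic system, is due to Agrachev; see [1] and [10, section 4].

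Section 2 collects preliminary facts. Section 3 describes the dual space and the level sets of the Lagrangian. The location theorems are proved in section 4, and the examples are given in section 5. Section 6 contains conclusions and open questions.

## 2. Some basic results.

Write $y=(\lambda,\mu)\in\mathcal R_+\times\mathcal R^k_+$ and $c=(c_1,\dots,c_k)^T$. The Lagrangian and its Hessian are

$$L(d,\lambda,\mu)=\Phi(d)+\lambda c_0(d)+\mu^Tc(d),\qquad H(\lambda,\mu)=B+\lambda I+\sum_{i=1}^k\mu_iA_iA_i^T. \tag{2.1}$$

A *multiplier* of a feasible point $d^*$ is a vector $y\ge0$ with $\nabla_dL(d^*,y)=0$ and $\lambda c_0(d^*)=\mu^Tc(d^*)=0$. The dual function is $\Psi(y)=\inf_dL(d,y)$. For $k=1$ it agrees on $\Omega_0$ with the extended dual function of [8, Lemma 4.4]. We denote its maximum by $\Psi^*$, its set of maximizers by $S$, and the optimal value of (1.1)–(1.3) by $\Phi^*$. The *gap* is $\Phi^*-\Psi^*\ge0$.

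Choose $d^\circ$ and $\alpha>0$ with $c_i(d^\circ)\le-\alpha$ for all $i$. Then

$$\Psi(y)\le\Phi(d^\circ)-\alpha\|y\|_1. \tag{2.2}$$

By convexity of the constraints, every multiplier $y$ of $d^*$ satisfies

$$\alpha\|y\|_1\le\nabla\Phi(d^*)^T(d^\circ-d^*). \tag{2.3}$$

The following facts are standard. For $k=1$, compare [8, Theorems 2.3 and 3.2].

**LEMMA 2.1.** *The set $S$ is nonempty, compact, and convex. The multipliers of a global solution form a nonempty compact set, which contains $S$ if the gap is zero. If the gap is positive, no such multiplier lies in $\Omega_0$, and the smallest eigenvalue of $H$ is zero at every point of $S$.*

The next lemma is the counterpart of Yuan's bound [17]. We include its proof for completeness and do not claim it as new.

**LEMMA 2.2.** *Suppose that the gradients of the active constraints at a global solution $d^*$ are linearly independent. Then $H$ has at most $k$ negative eigenvalues at the multiplier of $d^*$.*

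*Proof.* Suppose that $H$ is negative definite on a subspace $V$ of dimension $k+1$. For active constraints put $a_i=\nabla c_i(d^*)$. For inactive ones choose $a_i$ close to $\nabla c_i(d^*)$, so that $a_0,\dots,a_k$ are independent. After moving $V$ slightly, we may assume that no nonzero vector of $V$ is orthogonal to all the $a_i$.

By the Borsuk–Ulam theorem, some unit vector $e\in V$ satisfies

$$a_i^Te-(a_0^Te)\|A_i^Te\|^2=0,\qquad i=1,\dots,k.$$

Here $a_0^Te\ne0$, since otherwise all $a_i^Te$ would vanish. The vector $h=-2(a_0^Te)e$ satisfies $\|h\|\le2\|a_0\|$ and

$$a_i^Th+\tfrac12h^T(\nabla^2c_i)h=0,\qquad i=0,\dots,k.$$

Hence the active constraints still vanish at $d^*+h$. The inactive ones still hold if their $a_i$ were chosen close enough. Thus $d^*+h$ is feasible and $\Phi(d^*+h)-\Phi(d^*)=\frac12h^THh<0$, a contradiction. □

A space is *$(k-1)$-connected* if it is nonempty and every continuous map into it from a sphere of dimension at most $k-1$ extends to the ball. A family of subsets of a space $Y$ is *equi-$LC^{k-1}$* if every neighborhood $V$ of a point of their union contains a neighborhood $W$ with the following property: for each member $F$, every such sphere in $W\cap F$ contracts in $V\cap F$. We use the following case of Michael's theorem [13, Theorem 1.2].

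**THEOREM 2.3.** *Let $X\subset\mathcal R^k$ be compact and $Y$ completely metrizable. Let $F$ be a lower semicontinuous set-valued map from $X$ to $Y$ whose values are closed and $(k-1)$-connected and form an equi-$LC^{k-1}$ family. Then every continuous selection of $F$ on a closed subset of $X$ extends to a continuous selection on $X$.*

## 3. Structure of dual space.

Put

$$\mathcal U=\Omega_1\cup\dots\cup\Omega_k. \tag{3.1}$$

As in [8], a *branch* of a set is a connected component. A semialgebraic set, such as $\mathcal U$, has finitely many branches, and each is path connected [5, Chapter 2].

Let $\rho_1(\mu)\le\dots\le\rho_n(\mu)$ be the eigenvalues of $H(0,\mu)$, and set $\rho_j=+\infty$ for $j>n$. Define

$$\omega(\mu)=\min\{\rho_{k+1}(\mu),0\}-\min\{\rho_1(\mu),0\}. \tag{3.2}$$

This continuous function is the width of $\mathcal U$ in the $\lambda$-direction:

$$(\lambda,\mu)\in\mathcal U\iff-\rho_1(\mu)-\omega(\mu)\le\lambda<-\rho_1(\mu). \tag{3.3}$$

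Since $H(0,\mu)-B$ is positive semidefinite, $0\le\omega\le\|B\|$.

We keep the trust region as a constraint, as in [9], and define

$$\varphi(\mu)=\min_{\|d\|\le\Delta}L(d,0,\mu)=\max_{\lambda\ge0}\Psi(\lambda,\mu). \tag{3.4}$$

The second equality is strong duality for the trust region subproblem, which follows from the optimality conditions in [15]. Thus $\max\varphi=\Psi^*$, and the maximizers of $\varphi$ form the projection $S'$ of $S$ onto the $\mu$-space.

**DEFINITION 3.1.** *Let*

$$\Gamma=\{\mu\in\mathcal R^k_+\mid\varphi(\mu)+2\Delta^2\omega(\mu)\ge\Psi^*\}. \tag{3.5}$$

*The branch of $\Gamma$ that contains the convex set $S'$ is denoted by $\Gamma_0$.*

The set $\Gamma$ is semialgebraic, and it is compact by (2.2). Once $\Psi^*$ is known, testing membership in $\Gamma$ requires one trust region subproblem and two eigenvalues. The next lemma explains the definition.

**LEMMA 3.2.** *Let $\Sigma=\{x\in\mathcal R^N\mid\|x\|=\Delta\}$ with $N\ge k+2$, and let $q(x)=\frac12x^TQx+b^Tx$. Let $r_1\le\dots\le r_N$ be the eigenvalues of the symmetric matrix $Q$, and put $\gamma=r_{k+1}-r_1$. If*

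$$\tau>\min_\Sigma q+2\gamma\Delta^2, \tag{3.6}$$

*then $\{x\in\Sigma\mid q(x)<\tau\}$ is $(k-1)$-connected.*

*Proof.* Take a map from a sphere of dimension at most $k-1$ into this set. Choose $\tau'<\tau$ larger than both the right-hand side of (3.6) and the maximum of $q$ on the image. Under a small change of $b$ these inequalities persist, and $\{q\le\tau'\}$ stays inside the original set. We may therefore assume that $Q=\operatorname{diag}(r_i)$, that every component $b_i$ is nonzero, that $q$ is a Morse function on $\Sigma$, and that $\tau'$ is a regular value. It suffices to show that $\{q\le\tau'\}$ is $(k-1)$-connected.

A critical point satisfies $(Q+\lambda I)x=-b$ for some real $\lambda$. Since $b_i\ne0$, we have $\lambda\ne-r_i$ for all $i$, and $\lambda$ determines $x$. Call the point *low* if $\lambda>-r_{k+1}$ and *high* otherwise. Two critical points satisfy the classical identity (cf. [11], [12])

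$$q(x')-q(x)=\tfrac14(\lambda-\lambda')\|x'-x\|^2. \tag{3.7}$$

It follows from $q(x')-q(x)=\frac12(x'-x)^T(Q+\lambda I)(x'-x)$ and the same formula with the points exchanged. Hence every low critical value is smaller than every high one.

We first bound the low values. The global minimizer is the only critical point with multiplier greater than $-r_1$. Call that multiplier $\lambda_0$. Any other low point has $\lambda=-r_1-\delta$ with $0<\delta<\gamma$. Since $|r_i-r_1-\delta|\le r_i-r_1+\delta$, we get

$$\|(Q+(\delta-r_1)I)^{-1}b\|\le\Delta,$$

so $\lambda_0\le\delta-r_1$. Thus $\lambda_0-\lambda\le2\gamma$. By (3.7), all low values are at most $\min q+2\gamma\Delta^2<\tau'$.

Choose $\tau_0<\tau'$ strictly between the low and the high values. We claim that $D=\{q\le\tau_0\}$ is a disc. Replace $b_1$ by $\theta b_1$, where $\theta\ge1$. The multiplier of a critical point is a continuous function of $(\theta,x)$ and never equals $-r_{k+1}$. The low pairs $(\theta,x)$ and the high pairs therefore form disjoint closed sets. By (3.7), a level strictly separating their values exists for each $\theta$, and by compactness it also separates them for nearby $\theta$. The diffeomorphism type of the sublevel set does not depend on the choice of separating level and is locally constant in $\theta$. Hence it is constant.

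If $|\theta b_1|>\gamma\Delta$, the equation $(r_1+\lambda)x_1=-\theta b_1$ excludes $-r_{k+1}<\lambda<-r_1$. The only low point is then the nondegenerate minimizer, which proves the claim.

Return to $\theta=1$. At a high point, $Q+\lambda I$ has at least $k+1$ negative eigenvalues, so the Morse index on $\Sigma$ is at least $k$. By Morse theory [14, section 3], $\{q\le\tau'\}$ has the homotopy type of $D$ with cells of dimension at least $k$ attached. It is therefore $(k-1)$-connected. □

**LEMMA 3.3.** *Let $X\subset\mathcal R^k_+\setminus\Gamma$ be compact, let $X_0\subset X$ be closed, and let $\tau:X\to[\Psi^*,\infty)$ be continuous. Every continuous map $d(\cdot)$ on $X_0$ satisfying*

$$\|d(\mu)\|\le\Delta,\qquad L(d(\mu),0,\mu)<\tau(\mu) \tag{3.8}$$

*extends to a continuous map on $X$ satisfying (3.8).*

*Proof.* Add slack variables $z\in\mathcal R^{k+1}$ and regard $L(d,0,\mu)$ as a function on the sphere $\Sigma=\{(d,z)\mid\|d\|^2+\|z\|^2=\Delta^2\}$. Its minimum is $\varphi(\mu)$. Its matrix is $\operatorname{diag}(H(0,\mu),0)$, for which the number $\gamma$ in Lemma 3.2 equals $\omega(\mu)$.

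The set $Y=\{(\mu,d,z)\in X\times\Sigma\mid L(d,0,\mu)<\tau(\mu)\}$ is open in $X\times\Sigma$, hence completely metrizable. Its fibers over $X$ are closed in $Y$. They are $(k-1)$-connected by (3.5) and Lemma 3.2. Every point of $Y$ has arbitrarily small neighborhoods that are products of an open subset of $X$ and a spherical cap. So the fibers depend lower semicontinuously on $\mu$ and form an equi-$LC^{k-1}$ family.

Lift the given map by $z(\mu)=((\Delta^2-\|d(\mu)\|^2)^{1/2},0,\dots,0)$ and apply Theorem 2.3. □

## 4. Location of global solution.

We begin with the quantitative result.

**THEOREM 4.1.** *Every global solution of a strictly feasible problem (1.1)–(1.3) has a multiplier $(\lambda,\mu)$ with $\mu\in\Gamma_0$.*

*Proof.* Suppose that a global solution $d^*$ has no such multiplier. We construct a feasible point with a smaller objective value.

Write $\delta(\mu)=\operatorname{dist}(\mu,\Gamma_0)$. Choose $\varepsilon>0$ so small that

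$$K=\{\mu\in\mathcal R^k_+\mid\delta(\mu)\le\varepsilon\}$$

meets no other branch of $\Gamma$ and contains the $\mu$-part of no multiplier of $d^*$. Fix $\ell>\max_K\|H(0,\mu)\|$. For $\mu\in K$, let $\hat d(\mu)$ be the projection of $d^*-\ell^{-1}\nabla_dL(d^*,0,\mu)$ onto the ball (1.2). This map is continuous, and the projected gradient inequality gives

$$L(\hat d(\mu),0,\mu)\le\Phi^*+\mu^Tc(d^*)-\frac\ell2\|\hat d(\mu)-d^*\|^2<\Phi^*. \tag{4.1}$$

The last inequality is strict because $\mu^Tc(d^*)=0$ and $\hat d(\mu)=d^*$ would make $\mu$ part of a multiplier of $d^*$.

Choose a continuous $\tau:K\to[\Psi^*,\Phi^*]$ that equals $\Phi^*$ where $\delta\le\varepsilon/2$ and equals $\Psi^*$ where $\delta=\varepsilon$. Keep $\hat d$ on $\{\delta\le\varepsilon/2\}$, and extend it over $\{\varepsilon/2\le\delta\le\varepsilon\}$ by Lemma 3.3. We obtain a continuous map $d(\cdot)$ from $K$ to the ball such that

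$$L(d(\mu),0,\mu)<\Phi^*\quad\text{for all }\mu\in K, \tag{4.2}$$

$$L(d(\mu),0,\mu)<\Psi^*\quad\text{if }\delta(\mu)=\varepsilon. \tag{4.3}$$

The rest is a Leray–Schauder argument. Let $T(\mu)$ be the projection of $\mu+c(d(\mu))$ onto $\mathcal R^k_+$, and fix $\mu_+\in S'$. The set

$$Z=\{\mu\in K\mid\mu=\theta T(\mu)+(1-\theta)\mu_+\text{ for some }\theta\in[0,1]\}$$

is compact and contains $\mu_+$. We claim that $\delta<\varepsilon$ on $Z$. This is clear if $\theta=0$. Otherwise $T(\mu)-\mu=\kappa(\mu-\mu_+)$ with $\kappa=(1-\theta)/\theta\ge0$. The projection inequality

$$\big(\mu+c(d(\mu))-T(\mu)\big)^T\big(\mu_+-T(\mu)\big)\le0$$

then gives $c(d(\mu))^T(\mu-\mu_+)\ge\kappa\|\mu-\mu_+\|^2\ge0$. Consequently,

$$L(d(\mu),0,\mu)\ge L(d(\mu),0,\mu_+)\ge\varphi(\mu_+)=\Psi^*,$$

and (4.3) proves the claim.

Take a continuous $\chi:\mathcal R^k_+\to[0,1]$ that equals $1$ on $Z$ and $0$ where $\delta\ge\varepsilon$. The map $\chi T+(1-\chi)\mu_+$, defined as $\mu_+$ outside $K$, is a continuous self-map of $\mathcal R^k_+$ with bounded range. By Brouwer's theorem it has a fixed point $\mu$. This point belongs to $Z$, so $\chi(\mu)=1$ and $\mu=T(\mu)$. That is, $c(d(\mu))\le0$ and $\mu^Tc(d(\mu))=0$. Thus $d(\mu)$ is feasible, and (4.2) gives $\Phi(d(\mu))<\Phi^*$, a contradiction. □

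So a narrow passage of $\mathcal U$ is already an obstacle if its width is less than $(\Psi^*-\varphi(\mu))/(2\Delta^2)$. Using only the passages of width zero, we get a region that depends on the matrices and $S$ alone, as in [8].

**THEOREM 4.2.** *Suppose that (1.1)–(1.3) is strictly feasible and has a positive gap. Then every global solution has a multiplier in a branch of $\Omega_1\cup\dots\cup\Omega_k$ whose closure meets $S$.*

*Proof.* First assume that the active gradients at the global solution $d^*$ are independent. Its unique multiplier $(\lambda^*,\mu^*)$ lies in $\mathcal U$ by Lemmas 2.1 and 2.2, and $\mu^*\in\Gamma_0$ by Theorem 4.1.

There is a path $\mu(t)$, $0\le t\le1$, from $\mu^*$ to $S'$ with $\omega(\mu(t))>0$ for $t<1$. If $\mu^*\in S'$, take the constant path. Otherwise take a path in $\Gamma_0$ and stop it when it first reaches $S'$. Before that time $\varphi<\Psi^*$, so $\omega>0$ by (3.5). Put

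$$\lambda(t)=-\rho_1(\mu(t))-(1-t)\,\omega(\mu(t)). \tag{4.4}$$

By (3.3), the points $(\lambda(t),\mu(t))$ with $t<1$ lie in $\mathcal U$, and so does the segment from $(\lambda^*,\mu^*)$ to $(\lambda(0),\mu^*)$. By Lemma 2.1, the point of $S$ over $\mu(1)$ is $(\lambda(1),\mu(1))$. This proves the theorem in the present case.

In general, add $\frac\varepsilon2\|d-d^*\|^2$ to $\Phi$, which makes $d^*$ the only global solution. Then relax the constraints to $c_i\le\delta_i$ with $0<\delta_i<\varepsilon$. By Sard's theorem, we can choose the $\delta_i$ so that the active gradients are independent at every feasible point. By compactness, we can also take them so small that the new problem has a global solution within $\varepsilon$ of $d^*$. Let $p_\varepsilon$ be its multiplier, and let $\Psi_\varepsilon$ and $S_\varepsilon$ be the new dual function and its set of maximizers.

We have $\Psi_\varepsilon(y)\ge\Psi(y)-\varepsilon\|y\|_1$, so $\liminf_{\varepsilon\to0}\max\Psi_\varepsilon\ge\Psi^*$. By (2.2) and (2.3), $S_\varepsilon$ and $p_\varepsilon$ stay bounded. If $s_\varepsilon\in S_\varepsilon$ tends to $s$ along a sequence, then $L(d,s)\ge\limsup\Psi_\varepsilon(s_\varepsilon)$ for every $d$. It follows that $s\in S$ and that $\max\Psi_\varepsilon\to\Psi^*$. In particular, the new gap is positive for small $\varepsilon$.

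The new Hessian is $H(\lambda+\varepsilon,\mu)$. By the first case, $p_\varepsilon+(\varepsilon,0)$ therefore lies in a branch of the original set $\mathcal U$ whose closure meets $S_\varepsilon+(\varepsilon,0)$. There are finitely many branches. So along a subsequence the branch is a fixed one, say $C$, and $p_\varepsilon$ tends to a multiplier $p$ of $d^*$.

The closure of $C$ meets $S$ and contains $p$. The matrix $H(p)$ has at most $k$ negative eigenvalues by continuity, and at least one by Lemma 2.1. Hence $p\in\mathcal U\cap\overline C=C$. □

In particular, the gap is zero whenever $S$ does not meet the closure of $\mathcal U$. Unlike the block structure in [3], [16], this condition concerns only a neighborhood of $S$. For $k=1$, Theorem 4.2 is close to what one obtains by combining [8] with [2]. Its main content is for $k\ge2$.

## 5. Location of global solution: Lower bounds.

Theorem 4.2 permits the path from $S$ to the multiplier to pass through $\Omega_k$. One might expect this to be unnecessary when the multiplier itself lies in $\Omega_1$. We show that it can be necessary. Call an instance *regular* if the following conditions hold:

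(i) it has exactly one global solution, and the active gradients there are independent;

(ii) the multiplier $p$ of this solution lies in $\Omega_1$, and $H(p)$ is nonsingular;

(iii) $S=\{s\}$, and zero is a simple eigenvalue of $H(s)$.

A regular instance is strictly feasible by (i), and it has a positive gap by Lemma 2.1. In the examples we use a variable $u$ in which the solution is the origin. Every constraint has a positive definite Hessian, and that of $c_0$ is $I$. A translation therefore gives the form (1.1)–(1.3), up to a constant in the objective.

The first two theorems come from one family. Let $k\ge2$ and $u=(x,z,t,v)\in\mathcal R^{k-1}\times\mathcal R^r\times\mathcal R\times\mathcal R$, where $r\ge0$. Let $G$ and $E$ be positive definite matrices of orders $k-1+r$ and $k-1$. For $P>0$ define

$$c_0=\tfrac12\|u\|^2+2t+v,\qquad c_i=c_0+x_i\quad(1\le i<k),\qquad c_k=c_0+t+\tfrac12x^TEx, \tag{5.1}$$

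$$\Phi=\tfrac12\big[(x,z)^TG(x,z)-t^2+v^2\big]-P\sum_{i=0}^kc_i. \tag{5.2}$$

We use the dual coordinates

$$\sigma=\lambda+\sum_{i=1}^k\mu_i-(k+1)P,\qquad\nu_i=\mu_i-P\quad(i<k),\qquad\eta=\mu_k-P.$$

In these coordinates,

$$L=\tfrac12u^THu+\nu^Tx+(2\sigma+\eta)t+\sigma v, \tag{5.3}$$

$$H=\operatorname{diag}\big(M(\sigma,\eta),\ \sigma-1,\ \sigma+1\big),\qquad M(\sigma,\eta)=G+\sigma I+\eta\operatorname{diag}(E,0). \tag{5.4}$$

For $\sigma\ge1$, let $\kappa(\sigma)$ be the least $\eta$ for which $M(\sigma,\eta)$ is positive semidefinite.

**LEMMA 5.1.** *Assume that $\kappa(2)\le-1$ and that $\kappa(\sigma)\ge-(1+\sigma)/2$ for $\sigma\ge1$. For all large $P$, problem (5.1)–(5.2) satisfies (i) and (ii), with $p$ at $(\sigma,\nu,\eta)=(0,0,0)$. Moreover, $S$ is a single point $(\sigma_+,0,\kappa(\sigma_+))$ with $\sigma_+>13/12$.*

*Proof.* The feasible set is bounded and does not depend on $P$. On it, put $W=-\sum c_i=\sum|c_i|$. By (5.1), $|x_i|\le W$ and $|t|\le W+\frac12x^TEx$. Hence $t^2\le CW$ for a constant $C$. If $P\ge C$, every feasible point satisfies

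$$\Phi\ge\tfrac12\big[(x,z)^TG(x,z)+t^2+v^2\big].$$

So $u=0$ is the only global solution. The $k+1$ gradients there are independent, the multiplier is $p=(P,\dots,P)$, and $H(p)=\operatorname{diag}(G,-1,1)$.

The matrix $H$ is positive semidefinite exactly when $\sigma\ge1$ and $\eta\ge\kappa(\sigma)$. On this set $2\sigma+\eta\ge1$, so $\Psi=-\infty$ if $\sigma=1$. If $\sigma>1$, then

$$\Psi\le\psi(\sigma,\eta):=-\frac{(2\sigma+\eta)^2}{2(\sigma-1)}-\frac{\sigma^2}{2(\sigma+1)}, \tag{5.5}$$

with equality exactly when $\nu=0$.

On the set in question, $\psi$ is concave, has compact superlevel sets, and is strictly decreasing in $\eta$. Its last term is strictly concave in $\sigma$. Hence it has a unique maximizer, which has the form $(\sigma_+,\kappa(\sigma_+))$. We have $\psi(2,-1)>-6$, whereas $\psi\le-6$ for $\sigma\le13/12$. So $\sigma_+>13/12$. These coordinates do not depend on $P$, so the maximizer has positive $\lambda$ and $\mu$ when $P$ is large. □

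**THEOREM 5.2.** *For every $k\ge2$ there is a regular instance with $n=k+1$ and diagonal matrices in which a hyperplane $\{\mu_k=\mathrm{const}\}$ strictly separates $s$ from $p$ and contains no point of $\Omega_1\cup\dots\cup\Omega_{k-1}$.*

*Proof.* Take $r=0$, $G=\operatorname{diag}(1,\dots,k-1)$, and $E=G+I$. The diagonal entries of $M$ are

$$\sigma-1+(j+1)(\eta+1),\qquad j=1,\dots,k-1. \tag{5.6}$$

Thus $\kappa(\sigma)=-1-(\sigma-1)/k$, and Lemma 5.1 applies. At $s$, only the entry with $j=k-1$ vanishes, so the instance is regular.

We have $\eta<-1$ at $s$ and $\eta=0$ at $p$. On the hyperplane $\eta=-1$,

$$H=\operatorname{diag}\big((\sigma-1)I_k,\ \sigma+1\big).$$

This matrix has either no negative eigenvalue or at least $k$ of them. □

Therefore $\Omega_k$ cannot be omitted from Theorem 4.2, even for regular instances. Nor can $\rho_{k+1}$ be replaced by $\rho_k$ in (3.2), whatever constant is used in (3.5), because $\rho_k=\rho_1$ and $\varphi<\Psi^*$ on the separating hyperplane.

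We next show that the multiplier can be arbitrarily many branches of $\Omega_1$ away from $S$.

**THEOREM 5.3.** *Let $k=3$. For every $N\ge1$ there is a regular instance with $n=N+5$ in which $N$ hyperplanes $\{\mu_3=\mathrm{const}\}$ strictly separate $s$ from $p$ and contain no point of $\Omega_1$. Between any two of them there is a branch of $\Omega_1$.*

*Proof.* Choose $1<\sigma_1<\dots<\sigma_N<13/12$ and expand in partial fractions:

$$\delta\,\frac{\prod_{i=1}^N(\sigma-\sigma_i)}{\prod_{j=1}^{N+1}(\sigma+j)}=\sum_{j=1}^{N+1}\frac{\alpha_j}{\sigma+j}=f_+(\sigma)-f_-(\sigma). \tag{5.7}$$

Here $f_\pm(\sigma)$ denotes the sum of $|\alpha_j|/(\sigma+j)$ over the indices with $\pm\alpha_j>0$, and $\delta>0$ is so small that $\sum|\alpha_j|<1$. Take $r=N+1$ and $E=2I$, and let $G$ be the matrix of the form

$$x_1^2+x_2^2+\sum_jjz_j^2+2x_1\sum_{\alpha_j>0}|\alpha_j|^{1/2}z_j+2x_2\sum_{\alpha_j<0}|\alpha_j|^{1/2}z_j.$$

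For $\sigma\ge0$ the $z$-block of $M(\sigma,\eta)$ is positive definite, and its Schur complement is

$$\operatorname{diag}\big(1+\sigma+2\eta-f_+(\sigma),\ \ 1+\sigma+2\eta-f_-(\sigma)\big). \tag{5.8}$$

So $G=M(0,0)$ is positive definite, and

$$\kappa(\sigma)=\tfrac12\big(\max\{f_+(\sigma),f_-(\sigma)\}-1-\sigma\big).$$

This function is negative and strictly decreasing, and it satisfies the assumptions of Lemma 5.1.

Let $\sigma>1$ and $\eta=\kappa(\sigma)$. By (5.7) and (5.8), the zero eigenvalue of $H$ is double if $\sigma$ is one of the $\sigma_i$, and simple otherwise. Since $\sigma_+>\sigma_N$, the instance is regular, and

$$\kappa(\sigma_+)<\kappa(\sigma_N)<\dots<\kappa(\sigma_1)<0.$$

Thus the hyperplanes $\eta=\kappa(\sigma_i)$ strictly separate $s$ from $p$. On each of them $H$ varies only by multiples of $I$, so its smallest eigenvalue is always double. They therefore miss $\Omega_1$.

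Finally, take a point $(\sigma,0,\kappa(\sigma))$ with $\sigma_i<\sigma<\sigma_{i+1}$. Decreasing its first coordinate slightly gives a point of $\Omega_1$ between the corresponding hyperplanes. □

In this instance, any chain of branches of $\Omega_1$ from $s$ to $p$, in which consecutive closures meet, has at least $N+1$ members. One could still hope to select a few branches by some rule other than adjacency. The next theorem excludes this already for $k=2$.

**THEOREM 5.4.** *Let $k=2$. For every $N\ge1$ there are $N$ regular instances with $n=N+2$ that have the same diagonal matrices $B,A_1,A_2$ and the same dual maximizer $s$, and whose multipliers lie in $N$ different branches of $\Omega_1$. None of these branches has $s$ in its closure.*

*Proof.* Let $u=(x_0,x_1,\dots,x_N,v)$. For a large parameter $P$, use the dual coordinates

$$\sigma=\lambda+\mu_1+\mu_2-3P,\qquad\eta=(\mu_1-P,\ \mu_2-P)^T.$$

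Put $a_l=(6^l,36^l)^T$ and $h_l=1+\sigma+a_l^T\eta$. All $N$ instances will have the Hessian

$$H=\operatorname{diag}(\sigma,\ h_1,\dots,h_N,\ 1+\sigma). \tag{5.9}$$

Fix $j\in\{1,\dots,N\}$. Let $\theta=(-2\cdot6^{-j},36^{-j})^T$, and let $\zeta$ be a unit vector orthogonal to $\theta$. Since $a_l^T\theta=36^{l-j}-2\cdot6^{l-j}$,

$$a_j^T\theta=-1,\qquad a_l^T\theta\ge-\tfrac13\quad(l\ne j). \tag{5.10}$$

In particular, $a_j$ and $\zeta$ are independent. We define the $j$th instance through its Lagrangian,

$$L=\tfrac12u^THu+P(\zeta^T\eta)x_0+(2+4\sigma+a_j^T\eta)x_j+P^{-1}(8\sigma+a_j^T\eta)v. \tag{5.11}$$

The objective is the value of $L$ at $\lambda=0$, $\mu=0$. The constraints are the coefficients of $\lambda,\mu_1,\mu_2$, namely,

$$c_0=\tfrac12\|u\|^2+4x_j+8v/P, \tag{5.12}$$

$$\begin{pmatrix}c_1-c_0\\c_2-c_0\end{pmatrix}=\frac12\sum_{l=1}^Na_lx_l^2+P\zeta x_0+a_j(x_j+v/P). \tag{5.13}$$

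*The dual maximizer.* On $\Omega_0$ we have $\sigma\ge0$ and $h_j\ge0$. The coefficient of the linear term in $x_j$ is $h_j+1+3\sigma$. So $\Psi=-\infty$ if $h_j=0$, and otherwise

$$\Psi\le-\frac{(h_j+1+3\sigma)^2}{2h_j}\le-2.$$

Equality requires $\sigma=0$ and $a_j^T\eta=0$. When $\sigma=0$, finiteness of $\Psi$ also requires $\zeta^T\eta=0$. At $\sigma=0$, $\eta=0$ we do have $\Psi=-2$. Hence $s=(P,P,P)$ is the only maximizer, and $H(s)=\operatorname{diag}(0,1,\dots,1)$.

*The multiplier.* All constraints are active at $u=0$, and their gradients are independent. The linear terms of (5.11) vanish at the point $p$ given by $\sigma=1/2$ and $\eta=4\theta$. By (5.10), $h_j(p)=-5/2$, and every other diagonal entry of $H(p)$ is at least $1/6$.

*Global optimality.* Suppose that for arbitrarily large $P$ there is a feasible $u\ne0$ with $\Phi(u)\le0$. By (5.12) these points are bounded. The implied constants below do not depend on $P$.

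The components of $p$ are $P+O(1)$, and

$$\Phi(u)=\tfrac12u^TH(p)u+\sum_{i=0}^2p_i|c_i(u)|. \tag{5.14}$$

It follows that $c_i(u)=O(\|u\|^2)$. Multiplying (5.13) by a unit vector orthogonal to $a_j$ gives $x_0=O(\|u\|^2/P)$.

The dual point with $\sigma=-1/2$ and $\eta=0$ is nonnegative. Evaluating $L$ there gives

$$\tfrac14\|u\|^2-\tfrac12x_0^2-4v/P\le\Phi(u)\le0.$$

Hence $u\to0$ as $P\to\infty$, and (5.12) gives $x_j=o(\|u\|)$. But then (5.14) yields

$$\Phi(u)\ge\tfrac1{12}\|u\|^2-\tfrac43x_j^2>0,$$

a contradiction.

So one large value of $P$ makes all $N$ instances regular. The position of the negative entry in (5.9) is constant on each branch of $\Omega_1$, so the $N$ multipliers lie in different branches. On the closure of the $j$th branch we have $h_j\le0$, whereas $h_j(s)=1$. □

The last example shows that the constant in (3.5) cannot be reduced for any $k\ge1$.

*Example 5.5.* Let $\Delta=1$ and $u=(t,z)\in\mathcal R\times\mathcal R^k$. For $0<\delta<1$ and $\varepsilon>0$, take

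$$c_0=t+\tfrac12\|u\|^2,\qquad c_1=\tfrac12\|u\|^2+\varepsilon z_1,\qquad c_i=c_0-1\quad(2\le i\le k),$$

$$\Phi=\tfrac12(\delta\|z\|^2-t^2)-c_0.$$

Feasible points satisfy $\|u\|\le2\varepsilon$ and $t^2\le2c_0^2+\frac12\|u\|^4$. Therefore

$$\Phi\ge\tfrac12\|u\|^2(\delta-\|u\|^2)+|c_0|(1-2|c_0|).$$

For small $\varepsilon$, the only global solution is thus $u=0$. Its only multiplier is $\lambda=1$, $\mu=0$.

Here $B=\operatorname{diag}(-2,(\delta-1)I_k)$, so $\omega(0)=1+\delta$. The point $u=(-2,0)$ shows that $\varphi(0)\le-2$. On the trust region,

$$\Phi+c_1\ge\tfrac12(1+\delta)\|z\|^2+\varepsilon z_1\ge-\varepsilon^2/2,$$

so $\Psi^*\ge-\varepsilon^2/2$. Given $\beta<2$, choose first $\delta$ and then $\varepsilon$ small enough. Then

$$\varphi(0)+\beta\Delta^2\omega(0)\le-2+\beta(1+\delta)<\Psi^*.$$

Hence Theorem 4.1 fails if the constant $2$ in (3.5) is replaced by $\beta$.

## 6. Conclusions and future work.

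For a strictly feasible problem with $k$ ellipsoidal constraints and a positive gap, every global solution has a multiplier connected to the dual maximizers through points where the Hessian has between $1$ and $k$ negative eigenvalues. This part of the Chen–Yuan theorem extends to every $k$. Both the number $k$ and the constant in the quantitative form are optimal. The reduction to a bounded number of branches of $\Omega_1$ does not extend, since it already fails for $k=2$ with diagonal matrices. These lower bounds concern the location of multipliers, not the running time of general algorithms.

Two questions remain. First, Theorem 5.3 uses three ellipsoidal constraints. With two, our examples place the multiplier outside every branch of $\Omega_1$ that touches $S$, but we do not know whether it can be arbitrarily many branches away. Second, the proof of Theorem 4.1 is not constructive. Since $\Gamma_0$ is defined by trust region subproblems and eigenvalues, it would be useful to know how efficiently it can be searched.
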